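\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\parskip \medskipamount
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Lotteries as strong equilibria for linear time-inconsistent control problems with higher-order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the control problem with $n$ moments and a scalar linear state equation studied in [Wang, arXiv:2508.10181], with a market price of risk that does not vanish.
Its known Nash equilibrium control need not be a strong equilibrium, even against constant spike deviations.
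We ask whether other controls are, and which terminal laws they produce.
As in that paper, the equilibrium condition is imposed along the state path.
For every twice continuously differentiable objective of this type, we construct a continuum of equilibria that are strong against all locally Lipschitz feedback deviations of linear growth.
They hedge digital options and are unbounded near the terminal time.
Conversely, suppose that an equilibrium of this strength is smooth and nonzero on an invariant open region with interval sections, and that its marginal value is nonzero on a dense subset of the region.
Then the terminal state takes at most $\lfloor n/2\rfloor+1$ values, and this bound is attained for every odd $n$.
For the mean-variance and mean-variance-skewness-kurtosis problems, the condition on the marginal value is unnecessary, and the equilibria in this class are exactly the digital hedges whose spread satisfies an explicit inequality.
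\end{abstract}

\section{Introduction}

When an objective depends nonlinearly on conditional moments, a plan that is optimal today is usually abandoned tomorrow.
Since Strotz (1955), the standard response has been to regard the successive selves of the decision maker as the players of a game.
In continuous time, each self may change the control on an interval of length $\eps$, and a closed-loop Nash equilibrium control (CNEC) is one for which such a change gains at most $o(\eps)$.
See Basak and Chabakauri (2010) and Bj\"ork, Khapko, and Murgoci (2017).

A gain of order $o(\eps)$ may still be positive.
Huang and Zhou (2021) therefore introduced strong equilibria, for which no deviation gains anything once $\eps$ is small.
They worked with Markov chains and noted that existence in diffusion models remained to be explored.
He and Jiang (2021) allowed feedback deviations in diffusion models and showed that, within their class of strategies, the mean-variance problem has no strong equilibrium; see also He and Zhou (2021).

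Wang (2025) restricted the deviations to constants and called the resulting notion a closed-loop strong equilibrium strategy (CSES).
The main example of that paper, taken from Wang, Liu, Bensoussan, Yiu, and Wei (2025), is
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&J(t,x,u)=\E[X_T]+\psi\Big(t,\E\big[(X_T-\E X_T)^2\big],\ldots,\E\big[(X_T-\E X_T)^n\big]\Big),\\
&dX_s=(A_sX_s+B_su_s+C_s)\,ds+(D_su_s+F_s)\,dW_s,\qquad X_t=x.
\end{aligned}\right.
\end{equation}
The known CNEC of \eqref{eq:model} does not depend on the state and makes $X_T$ Gaussian.
With constant coefficients it is a CSES for the mean-variance objective, but it can fail to be one for the mean-variance-skewness-kurtosis objective.
This raises the question studied here.
\emph{Does \eqref{eq:model} have strong equilibria at all, and how does the number of moments limit their terminal laws?}

Our contributions are as follows. Throughout, $B$ has no zero and $\psi$ is twice continuously differentiable in the moments.
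We keep the pathwise definition of Wang (2025), but admit all the feedback deviations of He and Jiang (2021).
We call the resulting notion a feedback-strong equilibrium strategy (FSES). Every FSES is a CSES.
\begin{itemize}
\item \emph{Existence.} For every $\psi$, every horizon and every initial state, there is a continuum of FSESs (Theorem \ref{thm:existence}).
They are explicit, and the equilibrium inequality holds at all states outside a lattice that the state process does not visit before $T$.
\item \emph{The number of terminal values.} Call a control regular if it is smooth and nonzero on an invariant open region with interval sections.
A regular FSES with $\partial_xJ\ne0$ on a dense subset of that region hedges a lottery with at most $\lfloor n/2\rfloor+1$ prizes (Theorem \ref{thm:main}).
The bound is attained for every odd $n$ (Theorem \ref{thm:sharp}).
\item \emph{Linear combinations of central moments.} For these objectives we list all regular FSESs (Theorem \ref{thm:linear}).
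For the mean-variance problem with risk aversion $\gamma$, they are the hedges of two-prize lotteries with spread at most $2/\gamma$.
In an example with four moments, the Gaussian CNEC is not a CSES, and an FSES gives the initial self a strictly higher value.
\end{itemize}
Our equilibria are unbounded near $T$ and are not Lipschitz at the ends of their range.
They therefore lie outside the class covered by the non-existence result of He and Jiang (2021).

Several ingredients come from earlier work.
The digital hedge maximizes the probability of reaching a goal by a deadline (Kulldorff, 1993; Browne, 1999).
Local utilities are due to Machina (1982).
The use of smooth feedback deviations to obtain necessary conditions follows He and Jiang (2021).
Black's equation and its link to the heat equation are classical in expected utility theory; see He and Huang (1994) and K\"allblad and Zariphopoulou (2017).
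The closest phenomenon known to us is in He, Jiang, and Kou (2020), where a median maximizer has affine equilibria with an arbitrary self-imposed floor.

Section \ref{sec:model} sets up the problem, and Section \ref{sec:spike} gives a localized expansion for spike deviations.
Section \ref{sec:existence} constructs the equilibria, and Section \ref{sec:char} characterizes them.
Section \ref{sec:mvsk} treats linear combinations of central moments, and Section \ref{sec:end} concludes.

\section{Model and problem formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion with its usual filtration, and let $n\ge2$.
We assume that $A,B,C,D,F$ are continuous on $[0,T]$, that $D>0$, and that $B$ has no zero.
We also assume that $\psi(t,z_2,\ldots,z_n)$ and its first and second derivatives in $z$ are continuous on $[0,T]\times\R^{n-1}$.

Put $\theta=B/D$ and $\Lambda_t=\exp\int_t^TA_s\,ds$. Take
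\[
\Lambda_tX_t+\int_t^T\Lambda_s(C_s-\theta_sF_s)\,ds,\qquad \frac{\Lambda_t(D_tu+F_t)}{\theta_t},\qquad \int_0^t\theta_s^2\,ds,\qquad \int_0^t\theta_s\,dW_s
\]
as the new state, control, clock and Brownian motion.
This leaves the terminal state unchanged and preserves the classes $\mathcal U$ and $\mathcal Z$ defined below.
Keeping the old letters, we may therefore work with
\begin{equation}\label{eq:sde}
dX_s=u(s,X_s)\,(ds+dW_s),\qquad X_t=x.
\end{equation}

\begin{definition}
A Borel function $u:[0,T)\times\R\to\R$ is admissible, written $u\in\mathcal U$, if \eqref{eq:sde} has a unique strong solution $X^{t,x,u}$ on $[t,T]$ for every $(t,x)$, and $\E[\sup_{s}|X^{t,x,u}_s|^n]\le K(1+|x|^n)$ for a constant $K$.
\end{definition}

By uniqueness, the solutions form a strong Markov family.
The moment bound is stronger than the integrability required by Wang (2025), and it excludes doubling strategies.
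Indeed, let $\mathbb Q$ be the equivalent measure under which $s+W_s$ is a Brownian motion.
By the Cauchy--Schwarz inequality, $\sup_s|X_s|$ is $\mathbb Q$-integrable, so $X$ is a $\mathbb Q$-martingale.

Let $\mathcal Z$ be the set of Borel functions $\zeta(s,y)$ that are right-continuous in $s$, and locally Lipschitz and of linear growth in $y$, uniformly in $s$.
These are the feasible strategies of He and Zhou (2021, Definition 1).
For $u\in\mathcal U$ and $\zeta\in\mathcal Z$, let $u^{t,\eps,\zeta}$ equal $\zeta$ on $[t,t+\eps)\times\R$ and $u$ elsewhere.
This control is again admissible.

\begin{definition}
A control $u\in\mathcal U$ is strong at $(t,x)$ if for each $\zeta\in\mathcal Z$ there is $\eps_0>0$ such that
\begin{equation}\label{eq:strong}
J(t,x,u^{t,\eps,\zeta})\le J(t,x,u),\qquad 0<\eps<\eps_0.
\end{equation}
It is an FSES from $x_0$ if, for a.e.\ $t\in[0,T)$, it is almost surely strong at $(t,X_t^{0,x_0,u})$.
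\end{definition}

Keeping only those $\zeta$ that are constant in the original variables gives the CSES of Wang (2025).

We close the section with notation.
For a law $\mu$, let $m_j$ and $M_j$ be its raw and central moments, with $M_1=0$.
Write the objective as $\Phi(t,\vec m)=m_1+\psi(t,M_2,\ldots,M_n)$, where $\vec m=(m_1,\ldots,m_n)$.
The \emph{local utility} at $(t,\mu)$ is the polynomial $U^{t,\mu}(y)=\sum_{j=1}^n\Phi_{m_j}(t,\vec m)\,y^j$.
Thus $U^{t,\mu}(y)-U^{t,\mu}(y')$ is the derivative of the objective at $\mu$ in the direction $\delta_y-\delta_{y'}$.
Up to an additive constant,
\begin{equation}\label{eq:local}
U^{t,\mu}(y)=y+\sum_{j=2}^n\psi_{z_j}(t,M_2,\ldots,M_n)\big((y-m_1)^j-jM_{j-1}y\big).
\end{equation}
In particular, again up to a constant,
\begin{equation}\label{eq:P}
U^{T,\delta_x}(y)=P(y-x),\qquad\text{where } P(y):=y+\sum_{j=2}^n\psi_{z_j}(T,0)\,y^j .
\end{equation}
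Given $u\in\mathcal U$, let $\vec m(t,x)$ be the moment vector of $X_T^{t,x,u}$.
Let $U^{t,x}$ be the local utility at time $t$ and at the law of $X_T^{t,x,u}$, and let $\vec\lambda(t,x)$ be its coefficient vector. Set
\[
V^{t,x}(s,y)=\langle\vec\lambda(t,x),\vec m(s,y)\rangle=\E\big[U^{t,x}(X_T^{s,y,u})\big],\qquad h^{t,x}=V^{t,x}_y+uV^{t,x}_{yy},
\]
wherever the derivatives exist.
The chain rule gives $\partial_xJ(t,x,u)=V_y^{t,x}(t,x)$.
Finally, $\tau=T-t$, $\N$ is the standard normal distribution function, and $\varphi_\tau$ is the centered normal density of variance $\tau$.
Smooth means $C^\infty$.

\section{Spike variations revisited}\label{sec:spike}

The function $\vec m$ is locally bounded.
By the strong Markov property, it equals the expectation of its own value at the exit from any small rectangle.
Hence, by interior parabolic regularity, on any open set where $u$ is smooth and nonzero, $\vec m$ is smooth and
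\begin{equation}\label{eq:pde}
\vec m_s+u\,\vec m_y+\tfrac12u^2\,\vec m_{yy}=0 .
\end{equation}
The following expansion needs no regularity of $u$ away from one rectangle.

\begin{lemma}\label{lem:spike}
Let $u\in\mathcal U$ be smooth and nonzero near $\mathcal R=[t,t+\eps_0]\times[\alpha,\beta]\subset[0,T)\times\R$, and let $x\in(\alpha,\beta)$ and $\zeta\in\mathcal Z$.
Write $X=X^{t,x,\zeta}$, let $\sigma$ be its exit time from $(\alpha,\beta)$, and put
\[
e_\eps=\mathbb P(\sigma<t+\eps),\qquad \ell_\eps=\E\int_t^{\sigma\wedge(t+\eps)}(\zeta-u)^2(s,X_s)\,ds .
\]
Then, as $\eps\downarrow0$, we have $e_\eps=O(\eps^q)$ for every $q$, and
\begin{align}
&J(t,x,u^{t,\eps,\zeta})-J(t,x,u)\notag\\
&\qquad=\E\int_t^{\sigma\wedge(t+\eps)}\Big((\zeta-u)h^{t,x}+\tfrac12(\zeta-u)^2V^{t,x}_{yy}\Big)(s,X_s)\,ds+O(e_\eps+\eps\ell_\eps).\label{eq:expansion}
\end{align}
\end{lemma}

\begin{proof}
Since $\zeta$ is bounded on $\mathcal R$, the bound on $e_\eps$ follows from the Burkholder--Davis--Gundy (BDG) inequality.
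The deviation changes the moment vector by $\Delta=\E[\vec m(t+\eps,X_{t+\eps})]-\vec m(t,x)$.
On $\{\sigma<t+\eps\}$, the conditional expectation of $|\vec m(t+\eps,X_{t+\eps})|$ given $\mathcal F_\sigma$ is bounded, because $\vec m$ has polynomial growth and $\zeta$ has linear growth.
Stopping at $\sigma$ therefore changes $\Delta$ by $O(e_\eps)$.
It\^o's formula and \eqref{eq:pde} give
\[
\Delta=\E\int_t^{\sigma\wedge(t+\eps)}\Big((\zeta-u)(\vec m_y+u\,\vec m_{yy})+\tfrac12(\zeta-u)^2\vec m_{yy}\Big)(s,X_s)\,ds+O(e_\eps).
\]
The integrand is $O(|\zeta-u|)$ on $\mathcal R$, so $|\Delta|^2=O(\eps\ell_\eps+e_\eps^2)$ by the Cauchy--Schwarz inequality.
The objective changes by $\langle\vec\lambda(t,x),\Delta\rangle+O(|\Delta|^2)$, which proves \eqref{eq:expansion}.
\end{proof}

\section{Existence of FSES}\label{sec:existence}

A \emph{lottery} consists of $k\ge2$ prizes $a=a_1<\cdots<a_k=b$ and thresholds $r_1<\cdots<r_{k-1}$.
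With $\Delta_i=a_{i+1}-a_i$, its payoff and its price are
\[
g(r)=a+\sum_{i<k}\Delta_i1_{\{r\ge r_i\}},\qquad \xi(t,w)=a+\sum_{i<k}\Delta_i\,\N\Big(\frac{w-r_i}{\sqrt\tau}\Big).
\]
For $t<T$, $\xi(t,\cdot)$ is an increasing diffeomorphism from $\R$ onto $(a,b)$.
The \emph{hedge} of the lottery is the smooth positive function $u$ on $[0,T)\times(a,b)$ defined by
\[
u(t,\xi(t,w))=\xi_w(t,w).
\]
The \emph{periodic hedge} is its extension with period $b-a$ in $x$, set equal to zero on the lattice $a+(b-a)\mathbb Z$.

\begin{lemma}\label{lem:hedge}
The periodic hedge is admissible.
Starting from $x=\xi(t,w)$, the state stays in $(a,b)$ before $T$, and $X_T=g(w+\tau+W_T-W_t)$.
\end{lemma}

\begin{proof}
Put $Y_s=w+(s-t)+W_s-W_t$.
Since $\xi_t+\frac12\xi_{ww}=0$, the process $\xi(s,Y_s)$ solves \eqref{eq:sde} on $[t,T)$, and it tends to $g(Y_T)$ almost surely.
It is a bounded $\mathbb Q$-martingale, so its quadratic variation is finite and the equation holds on $[t,T]$.
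The solution is unique because $u$ is locally Lipschitz in $[0,T)\times(a,b)$.
The same argument applies in every open cell of the lattice.
It shows that any solution which enters an open cell stays there until $T$.

Now start at a lattice point. The constant process is a solution.
Under $\mathbb Q$, any solution is a time-changed Brownian motion.
If its quadratic variation were positive with positive probability, it would visit both adjacent cells before $T$, which is impossible.
Hence the solution is unique.
In all cases $|X_s-x|\le b-a$, which gives the moment bound.
\end{proof}

Let $\mu_{t,w}$ denote the law of $g(w+\tau+W_T-W_t)$.
The relevant condition at $(t,w)$ is that, for some number $c=c(t,w)$,
\begin{equation}\label{eq:agree}
U^{t,\mu_{t,w}}(a_{i+1})-U^{t,\mu_{t,w}}(a_i)=c\,e^{-r_i}\Delta_i,\qquad i=1,\ldots,k-1 .
\end{equation}
It involves the local utility only at the prizes. For $k=2$ it merely defines $c$.

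\begin{theorem}\label{thm:sufficient}
Let $u\in\mathcal U$ equal the hedge of a lottery on $[0,T)\times(a,b)$.
If \eqref{eq:agree} holds at $(t,w)$ with $c>0$, then $u$ is strong at $(t,\xi(t,w))$, with strict inequality in \eqref{eq:strong}.
\end{theorem}

\begin{proof}
Put $x=\xi(t,w)$ and $V=V^{t,x}$. We use the identity
\begin{equation}\label{eq:shift}
e^{-r}\varphi_\tau(w+\tau-r)=e^{-w-\tau/2}\varphi_\tau(w-r).
\end{equation}
By Lemma \ref{lem:hedge} and \eqref{eq:agree},
\[
V(s,\xi(s,v))=U^{t,x}(a)+c\sum_{i<k}e^{-r_i}\Delta_i\,\N\Big(\frac{v+T-s-r_i}{\sqrt{T-s}}\Big).
\]
Differentiating in $v$ and using \eqref{eq:shift} gives $V_y(s,\xi(s,v))=c\,e^{-v-(T-s)/2}$.
A second differentiation gives $uV_{yy}=-V_y$.
Hence $h^{t,x}\equiv0$ and $V_{yy}<0$ on $[0,T)\times(a,b)$.
For any rectangle as in Lemma \ref{lem:spike} inside this strip, there is therefore $c'>0$ such that
\begin{equation}\label{eq:loss}
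J(t,x,u^{t,\eps,\zeta})-J(t,x,u)\le-c'\ell_\eps+O(e_\eps+\eps\ell_\eps).
\end{equation}
Both $\ell_\eps$ and $e_\eps$ may be exponentially small.
We now choose the rectangle, depending on $\zeta$, so that $e_\eps=O(\eps\ell_\eps)$.

The derivative $u_y(t,\xi(t,v))=\xi_{ww}(t,v)/\xi_w(t,v)$ is a convex combination of the numbers $(r_i-v)/\tau$.
It is thus unbounded near both $a$ and $b$, whereas $\zeta(t,\cdot)$ is Lipschitz on $[a,b]$.
So $\zeta(t,\cdot)$ differs from $u(t,\cdot)$ at some $y_-\in(a,x)$ and at some $y_+\in(x,b)$.
Moreover, $\zeta(s,\cdot)\to\zeta(t,\cdot)$ locally uniformly as $s\downarrow t$.
We can therefore choose $\eta,\eps_0>0$ such that the intervals $I_\pm=[y_\pm-\eta,y_\pm+\eta]$ lie in $(a,b)\setminus\{x\}$ and
\[
|\zeta-u|\ge\eta\quad\text{on }[t,t+\eps_0]\times I_\pm .
\]
Take $\alpha=y_--\eta$ and $\beta=y_++\eta$.

Let $\sigma_0$ be the exit time of $X=X^{t,x,\zeta}$ from $(y_-,y_+)$, and let $\vartheta=(t+\eps-\sigma_0)^+\le\eps$.
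On $\{\vartheta>0\}$, let $\mathcal E$ be the event that $|X_s-X_{\sigma_0}|=\eta$ for some $s\in[\sigma_0,t+\eps]$.
The conditional BDG inequality for fourth moments gives $\mathbb P(\mathcal E\mid\mathcal F_{\sigma_0})\le K\vartheta^2$.
If $\sigma<t+\eps$, then $\vartheta>0$ and $\mathcal E$ occurs.
If $\vartheta>0$ and $\mathcal E$ does not occur, then $\sigma>t+\eps$ and $X$ spends all of $[\sigma_0,t+\eps]$ in $I_-$ or $I_+$.
Consequently,
\[
e_\eps\le K\eps\,\E[\vartheta],\qquad \ell_\eps\ge\eta^2(1-K\eps^2)\,\E[\vartheta],
\]
and $e_\eps=O(\eps\ell_\eps)$.
For small $\eps$, the right-hand side of \eqref{eq:loss} is then at most $-c'\ell_\eps/2$.

Finally, $\ell_\eps>0$.
Otherwise $X$ would follow the hedge up to $\sigma\wedge(t+\eps)$.
The explicit solution would then give $e_\eps>0$, contradicting $e_\eps=O(\eps\ell_\eps)$.
\end{proof}

Consider now two prizes $a$ and $a+L$, that is, a digital option with spread $L$.
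Its periodic hedge does not depend on the threshold. With $\{\cdot\}$ the fractional part, it is
\begin{equation}\label{eq:digital}
u_{a,L}(t,x)=\frac{L}{\sqrt{T-t}}\;\varphi_1\Big(\N^{-1}\Big(\Big\{\frac{x-a}{L}\Big\}\Big)\Big),\qquad x\notin a+L\mathbb Z .
\end{equation}
If the higher prize has probability $p$, the objective equals $a+G_L(t,p)$, where
\[
G_L(t,p)=Lp+\psi\big(t,L^2b_2(p),\ldots,L^nb_n(p)\big),\qquad b_j(p)=p(1-p)^j+(1-p)(-p)^j .
\]

\begin{theorem}\label{thm:existence}
Suppose that $\partial_pG_L>0$ on $[0,T)\times(0,1)$; this holds for all sufficiently small $L>0$.
Then, for every $a\in\R$, the control $u_{a,L}$ is strong at every $(t,x)$ with $t<T$ and $x\notin a+L\mathbb Z$.
In particular, from every $x_0$ there is a continuum of FSESs, and hence of CSESs, with distinct terminal laws.
\end{theorem}

\begin{proof}
We have $\partial_pG_L=L+\sum_{j\ge2}\psi_{z_j}L^jb_j'(p)=L+O(L^2)$, uniformly in $(t,p)$.
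In any cell of the lattice, the left-hand side of \eqref{eq:agree} equals $\partial_pG_L(t,p)$, where $p\in(0,1)$ is the probability of the higher prize.
So $c>0$, and Theorem \ref{thm:sufficient} applies.
If $x_0\notin a+L\mathbb Z$, the state does not meet the lattice before $T$, by Lemma \ref{lem:hedge}.
\end{proof}

The equilibrium is self-fulfilling.
Each self expects her successors to finish at one end of the current cell.
Whatever her attitude to variance or skewness, she then wants the upper end to be as likely as possible, and the hedge achieves this.

\section{Characterization of FSES}\label{sec:char}

\begin{definition}\label{def:regular}
Let $O$ be a relatively open subset of $[0,T)\times\R$ that contains $(0,x_0)$ and whose sections $O_t$ are intervals, bounded or not.
A control $u\in\mathcal U$ is regular on $O$ if it is smooth and nonzero on $O$ and, for every $(t,x)\in O$, almost surely $(s,X_s^{t,x,u})\in O$ for all $s\in[t,T)$.
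\end{definition}

This definition refers to the variables of \eqref{eq:sde}, so ``nonzero'' means $Du+F\neq0$ in \eqref{eq:model}.
Every smooth admissible control without zeros is regular on $[0,T)\times\R$.
No continuity at time $T$ is required.

\begin{lemma}\label{lem:flat}
Let $u$ be an FSES from $x_0$ that is regular on $O$.
Then, for every $(t,x)\in O$, the function $h^{t,x}$ and all its derivatives in $(s,y)$ vanish at $(t,x)$, and $V^{t,x}_{yy}(t,x)\le0$.
\end{lemma}

\begin{proof}
Any $(t,x)\in O$ with $t>0$ is joined to $(0,x_0)$ by the graph of a continuous function inside $O$: follow a sample path until shortly before $t$, and then move to $x$.
The state stays in any given tube around this graph with positive probability.
Hence the points at which $u$ is strong are dense in $O$.
The quantities in the statement are continuous in $(t,x)$, so we may assume that $u$ is strong at $(t,x)$.
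We drop the superscripts.

Fix a rectangle $\mathcal R\subset O$ as in Lemma \ref{lem:spike}.
Choose $\eta>0$ such that $\eta|V_{yy}|\le1$ and $u+\eta h\ne0$ on $\mathcal R$.
Let $\zeta$ be smooth, compactly supported, and equal to $u+\eta h$ on $\mathcal R$.
The integrand in \eqref{eq:expansion} is then at least $(\zeta-u)^2/(2\eta)$.
So \eqref{eq:strong} forces $\ell_\eps=O(e_\eps)=O(\eps^q)$ for every $q$.

Suppose that the Taylor series of $h(t+s,x+y)$ at the origin is not zero.
Give $s$ weight $2$ and $y$ weight $1$, and let $H(s,y)\not\equiv0$ be the part of lowest weight, say $j$.
Put $Z_s=\zeta(t,x)(W_{t+s}-W_t)$.
Then $X_{t+s}-x-Z_s=O(s)$ in every $L^p$ with $p<\infty$.
Taylor's formula and the bound on $e_s$ give
\[
\big\|h(t+s,X_{t+s})1_{\{\sigma\ge t+s\}}-H(s,Z_s)\big\|_{L^2}=O(s^{(j+1)/2}).
\]
By scaling, $\E[H(s,Z_s)^2]=K_0s^j$.
Here $K_0>0$, because $H(1,\cdot)$ is a nonzero polynomial and $\zeta(t,x)\ne0$.
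Thus $\ell_\eps\sim\eta^2K_0\,\eps^{j+1}/(j+1)$, a contradiction.

Finally, take the constant deviation $\zeta=u(t,x)+1$.
Since $h(t,x)=0$, the gain \eqref{eq:expansion} is $\frac12V_{yy}(t,x)\eps+o(\eps)$.
Hence $V_{yy}(t,x)\le0$.
\end{proof}

The number of moments enters through the following algebraic fact.

\begin{lemma}\label{lem:rank}
Let $P$ be a polynomial of degree $d\ge2$, and let $a_1,\ldots,a_k$ be distinct, with $k\ge3$.
If there are numbers $\alpha_i,c_i,\Gamma_j$ with $P(a_j-a_i)=\alpha_i+c_i\Gamma_j$ for all $i,j$, then $d\ge2k-2$.
\end{lemma}

\begin{proof}
For $0\le i\le k-1$ and $1\le j\le k-1$, let $N_{ij}$ be the divided difference of $P(y-x)$ taken in $x$ at $a_1,\ldots,a_{i+1}$ and in $y$ at $a_1,\ldots,a_{j+1}$.
Differences in $y$ remove the terms $\alpha_i$, so the matrix $(N_{ij})$ has rank at most one.
If $p_d$ is the leading coefficient of $P$, then
\[
N_{ij}=0\quad\text{for }i+j>d,\qquad N_{ij}=(-1)^i\binom di p_d\ne0\quad\text{for }i+j=d .
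\]
Suppose that $d\le2k-3$.
Put $j=\min\{d,k-1\}\ge2$ and $i=d-j\le k-2$. Then
\[
N_{i,j-1}N_{i+1,j}-N_{ij}N_{i+1,j-1}=-N_{ij}N_{i+1,j-1}\ne0,
\]
which contradicts the bound on the rank.
\end{proof}

\begin{theorem}\label{thm:main}
Let $u$ be an FSES from $x_0$ that is regular on $O$, and suppose that
\begin{equation}\label{eq:nondeg}
\partial_xJ(t,x,u)\ne0\quad\text{on a dense subset of }O .
\end{equation}
Then $u$ coincides on $O$ with the hedge of a lottery, and $O_t=(a,b)$ for $0<t<T$.
Condition \eqref{eq:agree} holds with $c\ge0$ at every $(t,w)\in[0,T)\times\R$.
The number of prizes satisfies
\[
k\le\lfloor n/2\rfloor+1 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Black's equation.}
Fix $(t,x)\in O$ and put $f=V_y^{t,x}$.
Write $\simeq$ for equality of Taylor series at $(t,x)$.
Lemma \ref{lem:flat} gives $f_y\simeq-f/u$.
Then \eqref{eq:pde} gives $V^{t,x}_s\simeq-uf/2$, and hence $f_s\simeq(1-u_y)f/2$.
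Differentiating the relations for $f_y$ and $f_s$, we obtain
\[
f_{ys}\simeq-\frac{f_s}{u}+\frac{u_sf}{u^2},\qquad f_{sy}\simeq-\frac{f_s}{u}-\frac{u_{yy}f}{2}.
\]
These two expressions must agree, and $f(t,x)=\partial_xJ(t,x,u)$.
By \eqref{eq:nondeg} and continuity,
\begin{equation}\label{eq:black}
u_t+\tfrac12u^2u_{xx}=0\quad\text{on }O .
\end{equation}

\emph{Step 2: the terminal state is a monotone function of $W_T$.}
The set $O$ deformation retracts along its sections onto the graph of a sample path.
It is therefore connected and simply connected, and $u$ has constant sign on it.
By \eqref{eq:black}, the form $u^{-1}dx+\frac12u_x\,dt$ is closed. Let $w(t,x)$ be a primitive.
For any starting point in $O$, It\^o's formula shows that $Y_s=w(s,X_s)$ satisfies $dY_s=ds+dW_s$.
In particular, $Y$ extends continuously to time $T$.

Starting from $(0,x_0)$, the variable $Y_s$ is a nondegenerate Gaussian for $0<s<T$.
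So the interval $w(s,O_s)$ is all of $\R$.
Let $\xi(s,\cdot):\R\to O_s$ be the inverse of $w(s,\cdot)$. It is monotone, and $\xi_w=u(s,\xi)\neq0$.

By Helly's theorem, along some sequence $s_l\uparrow T$ the functions $\xi(s_l,\cdot)$ converge pointwise to a monotone function $g:\R\to[-\infty,\infty]$.
Almost surely, $Y_T$ is a continuity point of $g$.
Therefore $X_T=\lim_l\xi(s_l,Y_{s_l})=g(Y_T)$ almost surely, for every starting point in $O$.
It follows that $g$ is finite, and we take its right-continuous version.
The $\mathbb Q$-martingale property and the definition of $\vec m$ give, for $(t,x)\in O$ and $w=w(t,x)$,
\begin{equation}\label{eq:rep}
x=\int g(r)\varphi_\tau(w-r)\,dr,\qquad m_j(t,x)=\int g(r)^j\varphi_\tau(w+\tau-r)\,dr .
\end{equation}
For $0<t<T$ and $j\le n$, these integrals converge absolutely for all $w\in\R$.
The first identity also shows that $g$ is not constant.

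\emph{Step 3: the local utilities on the range of $g$.}
Fix $(t,x)\in O$ with $t>0$, and write $U,V,h$ for $U^{t,x},V^{t,x},h^{t,x}$.
By \eqref{eq:rep}, both $\xi(t,w)$ and $V(t,\xi(t,w))$ are entire functions of $w$.
Hence $e^wV_y(t,\xi(t,w))$ is real analytic on $\R$.
Its derivative is $e^wh(t,\xi(t,w))$, which vanishes to infinite order at $w(t,x)$ by Lemma \ref{lem:flat}.
So there is a number $c=c^{t,x}$ such that
\[
V_y(t,\xi(t,w))=c\,e^{-w-\tau/2}\qquad\text{for all }w\in\R .
\]
The polynomial $U$ is a difference of two nondecreasing functions of growth $O(|y|^n)$.
We may therefore differentiate the convolutions in \eqref{eq:rep} by passing to Stieltjes measures.
Using \eqref{eq:shift}, we find for all $w$ that
\[
\int\varphi_\tau(w+\tau-r)\,d(U\circ g)(r)=c\,e^{-w-\tau/2}\xi_w(t,w)=c\int\varphi_\tau(w+\tau-r)\,e^{-r}\,dg(r).
\]
By uniqueness for the two-sided Laplace transform,
\begin{equation}\label{eq:measure}
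d(U^{t,x}\circ g)=c^{t,x}e^{-r}\,dg .
\end{equation}
Let $\Gamma$ be a right-continuous primitive of $e^{-r}dg(r)$.
Then every $U^{t,x}\circ g$ lies in the fixed space $\operatorname{span}\{1,\Gamma\}$.

\emph{Step 4: counting the values of $g$.}
Let $v$ be a continuity point of $g$, take $x=\xi(t,v)$, and let $t\uparrow T$.
By \eqref{eq:rep}, $m_j(t,x)\to g(v)^j$ for each $j$.
By \eqref{eq:P}, $U^{t,x}$ converges to $P(\cdot-g(v))$ plus a constant.
A finite-dimensional space of functions is closed under pointwise limits, so
\begin{equation}\label{eq:span}
P\big(g(\cdot)-g(v)\big)\in\operatorname{span}\{1,\Gamma\}.
\end{equation}
If $\deg P=1$, then \eqref{eq:span} says that $dg$ is a constant multiple of $e^{-r}dg$.
In this case $dg$ is a single atom, and $g$ has two values.
If $\deg P\ge2$ and $g$ takes $k\ge3$ distinct values at continuity points, then \eqref{eq:span} and Lemma \ref{lem:rank} give $2k-2\le\deg P\le n$.
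In both cases, $g$ is a step function with at most $\lfloor n/2\rfloor+1$ values.

\emph{Step 5: signs.}
Let $a<b$ be the extreme values of $g$, and let $0<t<T$.
By \eqref{eq:rep}, $O_t=(a,b)$, and $J(t,x,u)$ tends to $a+\psi(t,0)$ as $x\downarrow a$ and to $b+\psi(t,0)$ as $x\uparrow b$.
So $\partial_xJ>0$ somewhere.
Lemma \ref{lem:flat} gives $u\,\partial_xJ=-u^2V^{t,x}_{yy}(t,x)\ge0$ on $O$.
Hence $u>0$ and $\partial_xJ\ge0$ on $O$.

Thus $g$ is nondecreasing, so it is the payoff of a lottery, and $c^{t,x}\ge0$.
Differentiating the first identity in \eqref{eq:rep} in $x$ shows that $u$ is the hedge of this lottery on $O$.
Equation \eqref{eq:measure} is \eqref{eq:agree} for $t>0$, and the case $t=0$ follows by continuity.
\end{proof}

\begin{remark}
In our notation, the first- and second-order optimality conditions assumed by Wang (2025) are $h^{t,x}(t,x)=0$ and $V^{t,x}_{yy}(t,x)<0$.
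They imply $\partial_xJ\neq0$ everywhere on $O$, and hence \eqref{eq:nondeg}.

Under \eqref{eq:agree} we have $\partial_xJ=c\,e^{-w-\tau/2}$, and the values $u(0,\cdot)$ play no role in the dynamics.
So Theorems \ref{thm:sufficient} and \ref{thm:main} combine into an equivalence.
A regular control with $\partial_xJ\ne0$ a.e.\ on $O$ is an FSES if and only if it hedges, on $O$, a lottery that satisfies \eqref{eq:agree} everywhere with $c\ge0$.
\end{remark}

Theorem \ref{thm:existence} shows that the bound on $k$ is attained for $n=2$ and $n=3$.
More prizes become possible as $n$ grows.

\begin{theorem}\label{thm:sharp}
Let $k\ge2$ and $n=2k-1$.
There is a time-independent $\psi\in C_c^\infty(\R^{n-1})$ for which the lottery with $a_i=i$ and $r_i=i$ satisfies \eqref{eq:agree} everywhere with $c>0$.
Its periodic hedge is therefore an FSES from every $x_0\in(1,k)$.
It is regular on $[0,T)\times(1,k)$, satisfies \eqref{eq:nondeg}, and has $\lfloor n/2\rfloor+1$ prizes.
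\end{theorem}

\begin{proof}
Let $\mathcal S$ be the simplex of laws on $\{1,\ldots,k\}$. Put
\[
\vec M(\mu)=(M_2,\ldots,M_n),\qquad \Xi(\mu)=-\ln\int e^{-y}\,d\mu-\int y\,d\mu .
\]
Both maps are invariant under translations of $\mu$.
It suffices to find $\psi$ with $\psi\circ\vec M=\Xi$ on $\mathcal S$.
Indeed, the objective on $\mathcal S$ is then $-\ln\int e^{-y}d\mu$.
Differentiating it at the interior point $\mu_{t,w}$ in the direction $\delta_{i+1}-\delta_i$ gives \eqref{eq:agree} with $c=(1-e^{-1})/\int e^{-y}d\mu_{t,w}>0$.

By compactness and a partition of unity, it is enough to construct $\psi$ near $\vec M(\mu)$ for each $\mu\in\mathcal S$.
Let $i$ and $i+l$ be the smallest and largest atoms of $\mu$, and put
\[
\mathcal W=\{i+l-k+1,\ldots,i+k-1\}.
\]
This set has $n-l$ points.
It contains every block of $k$ consecutive integers that contains $i$ and $i+l$.
Let $\mathcal A$ be the affine space of signed measures of mass one on $\mathcal W$.

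We claim that $\vec M:\mathcal A\to\R^{n-1}$ is an immersion at $\mu$.
Let $\nu$ be a measure of mass zero in the kernel of its differential, and put $\bar\nu=\int y\,d\nu$.
Differentiating the central moments gives
\[
\int f\,d\nu=\bar\nu\int f'\,d\mu
\]
for $f(y)=(y-m_1)^j$ with $2\le j\le n$.
The identity is trivial for $j=0,1$, so it holds for all polynomials of degree at most $n$.
Take
\[
f(y)=\prod_{v\in\mathcal W}(y-v)\prod_{j=1}^l(y-i-j),
\]
which has degree $n$.
Then $f=0$ on $\mathcal W$, $f'=0$ at $i+1,\ldots,i+l$, and $f'(i)\ne0$.
Hence $\bar\nu=0$.
So $\nu$ annihilates all polynomials of degree at most $n$, and $\nu=0$.
This proves the claim.
Consequently, there is a smooth function $\psi_\mu$ near $\vec M(\mu)$ with $\psi_\mu\circ\vec M=\Xi$ on a neighborhood of $\mu$ in $\mathcal A$.

It remains to check that $\psi_\mu(\vec M(\mu'))=\Xi(\mu')$ for \emph{all} $\mu'\in\mathcal S$ with $\vec M(\mu')$ close enough to $\vec M(\mu)$.
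If not, there are counterexamples $\mu_q\to\mu_\infty$ in $\mathcal S$ with $\vec M(\mu_\infty)=\vec M(\mu)$.
Some translate of $\mu_\infty$ then has the same moments of orders $0,\ldots,2k-1$ as $\mu$.
The two laws have at most $2k$ atoms in total, so they are equal by the Vandermonde determinant.
The translation is by an integer, and it maps $\{1,\ldots,k\}$ into $\mathcal W$.
The same translates of $\mu_q$ therefore lie in $\mathcal A$ and converge to $\mu$.
By translation invariance, $\psi_\mu(\vec M(\mu_q))=\Xi(\mu_q)$ for large $q$, a contradiction.
\end{proof}

\section{The mean-variance-skewness-kurtosis problem}\label{sec:mvsk}

In this section $\psi=\sum_{j=2}^n\kappa_jz_j$, with constants $\kappa_j$ of arbitrary sign and $\kappa_n\ne0$.
Then $P(y)=y+\sum_j\kappa_jy^j$ has degree $n$, and $G_L$ does not depend on $t$.
By \eqref{eq:local},
\begin{equation}\label{eq:linlocal}
U^{t,\mu}(y)=P(y-m_1)+\text{an affine function of }y .
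\end{equation}
We also have
\[
M_j=(-1)^j(1-j)m_1^j+\sum_{i=2}^j\binom ji m_i(-m_1)^{j-i}.
\]
This has the following consequence.
\begin{itemize}
\item[($*$)] On any line in $\R^n$ along which $m_1$ is not constant, $\Phi$ is a polynomial in $m_1$ of degree exactly $n$.
\end{itemize}
In particular, $G_L$ has degree $n$ in $p$.

\begin{theorem}\label{thm:linear}
Let $\psi$ be as above, and let $u$ be regular on $O$.
Then $u$ is an FSES from $x_0$ if and only if there are $a\in\R$ and $L>0$ such that $O_t=(a,a+L)$ for $0<t<T$, $u=u_{a,L}$ on $O$, and $G_L'\ge0$ on $[0,1]$.
\end{theorem}

\begin{proof}
For sufficiency, note that $G_L'$ has finitely many zeros.
By Theorem \ref{thm:sufficient}, for each $t>0$ the control is strong at all but finitely many points of $O_t$.
Since $X_t$ has no atoms, $u$ is an FSES.

For necessity, we first show that \eqref{eq:nondeg} holds automatically.
Solutions in $O$ started at the same time do not cross, and their terminal values have different $\mathbb Q$-means.
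So $m_1(t,\cdot)$ is strictly increasing.
Suppose that $\partial_xJ(t,\cdot,u)=0$ on an open interval $I\subset O_t$.
For $x\in I$ we then have $V^{t,x}_y(t,x)=0$, and Lemma \ref{lem:flat} gives, by induction,
\[
\langle\vec\lambda(t,x),\partial_x^j\vec m(t,x)\rangle=0\qquad\text{for all }j\ge1 .
\]
Let $q\ge1$ be the largest integer such that $\partial_x\vec m,\ldots,\partial_x^q\vec m$ are independent somewhere in $I$.
Shrink $I$ so that they are independent throughout.
Then $\partial_x^{q+1}\vec m$ is a combination of them with smooth coefficients.
By uniqueness for linear differential equations, their span is a fixed subspace $\mathcal L$, and it is orthogonal to $\vec\lambda(t,x)$ for all $x\in I$.

By \eqref{eq:linlocal}, for $j\ge2$ the component $\lambda_j=P^{(j)}(-m_1)/j!$ is a polynomial of degree exactly $n-j$ in $m_1$.
These components are therefore linearly independent functions on $I$.
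So the only vector in $\mathcal L$ with first coordinate zero is the zero vector, and $\dim\mathcal L=1$.
Thus $\vec m(t,\cdot)$ moves along a line on $I$, with $m_1$ strictly increasing and $\Phi$ constant.
This contradicts ($*$).

Theorem \ref{thm:main} now applies. Suppose that $k\ge3$.
Let $U[y,y']$ denote the slope of $U$ between $y$ and $y'$.
By \eqref{eq:agree}, each $U=U^{t,\mu_{t,w}}$ satisfies
\[
U[a_2,a_3]-U[a_1,a_2]=(e^{r_1-r_2}-1)\,U[a_1,a_2].
\]
For $p\in(0,1)$, take $w=r_1+\sqrt\tau\,\N^{-1}(p)$ and let $t\uparrow T$.
The identity passes to the local utility at $(1-p)\delta_{a_1}+p\delta_{a_2}$.
Its left-hand side vanishes on affine functions, so by \eqref{eq:linlocal} it is a polynomial in $p$ of degree at most $n-2$.
Its right-hand side is a nonzero multiple of $G_{\Delta_1}'(p)$, which has degree $n-1$.
This contradiction shows that $k=2$.
The condition $c\ge0$ then says that $G_L'\ge0$.
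\end{proof}

For the mean-variance problem, $\psi=-\frac\gamma2z_2$ with $\gamma>0$, and $G_L'(p)=L\big(1-\frac{\gamma L}2(1-2p)\big)$.
Its regular FSESs from $x_0$ are therefore exactly the digital hedges with
\[
a<x_0<a+L,\qquad L\le2/\gamma .
\]
For $\psi=-\frac\gamma2z_2+\frac\rho6z_3-\frac\kappa{24}z_4$, the substitution $v=1-2p$ turns the condition on the spread into
\begin{equation}\label{eq:mvsk}
1-\frac{\gamma L}{2}v+(3v^2-1)\Big(\frac{\rho L^2}{12}-\frac{\kappa L^3}{48}v\Big)\ge0,\qquad-1\le v\le1 .
\end{equation}
This condition involves neither the horizon nor the coefficients of the state equation.
It does involve the skewness weight $\rho$, which has no influence on the Gaussian CNEC.

\begin{example}
Take $A=C=F=0$, $B=D=1$, $T=\frac14$ and $(\gamma,\rho,\kappa)=(\frac18,1,18)$.
The Gaussian CNEC is $\tilde u(t)=(\gamma^3+\frac32\kappa(T-t))^{-1/3}$.
It violates the necessary condition in Wang (2025, Section 5), so it is not a CSES.
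Direct integration gives
\[
J(0,x_0,\tilde u)-x_0=\frac{(\gamma^3+\frac32\kappa T)^{2/3}-\gamma^2}{2\kappa}\approx0.099 .
\]
For $L=1$, the left-hand side of \eqref{eq:mvsk} is at least $1-\frac1{16}-\frac16-\frac34>0$.
With $a=x_0-\N(-\frac12)$, the control $u_{a,1}$ is an FSES whose two prizes are equally likely. Hence
\[
J(0,x_0,u_{a,1})-x_0=\frac12-\N\Big(-\frac12\Big)-\frac\gamma8-\frac\kappa{384}\approx0.129 .
\]
The initial self strictly prefers this strong equilibrium to the Gaussian CNEC.
\end{example}

\section{Concluding remarks}\label{sec:end}

Under our standing assumptions, the linear problem with $n$ moments always has equilibria that are strong against the feedback deviations in $\mathcal Z$.
The regular ones satisfying \eqref{eq:nondeg} are lotteries, and the largest possible number of prizes is exactly $(n+1)/2$ for odd $n$.
For even $n\ge4$, our results show that this number is $n/2$ or $n/2+1$, but do not decide which.

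As in the definitions of He and Jiang (2021) and Wang (2025), the threshold $\eps_0$ may depend on the deviation.
We make no claim at the lattice points of \eqref{eq:digital}, which are not visited before $T$.
Controls that are not regular, such as those whose volatility vanishes along the path, lie outside the classification.

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Basak, S., \& Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Review of Financial Studies, 23}, 2970--3016.
\item Bj\"ork, T., Khapko, M., \& Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance and Stochastics, 21}, 331--360.
\item Browne, S. (1999). Reaching goals by a deadline: Digital options and continuous-time active portfolio management. \emph{Advances in Applied Probability, 31}, 551--577.
\item He, H., \& Huang, C.-f. (1994). Consumption-portfolio policies: An inverse optimal problem. \emph{Journal of Economic Theory, 62}, 257--293.
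\item He, X. D., \& Jiang, Z. L. (2021). On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM Journal on Control and Optimization, 59}, 3860--3886.
\item He, X. D., Jiang, Z., \& Kou, S. (2020). Portfolio selection under median and quantile maximization. arXiv:2008.10257.
\item He, X. D., \& Zhou, X. Y. (2021). Who are I: Time inconsistency and intrapersonal conflict and reconciliation. arXiv:2105.01829.
\item Huang, Y.-J., \& Zhou, Z. (2021). Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Mathematics of Operations Research, 46}, 428--451.
\item K\"allblad, S., \& Zariphopoulou, T. (2017). On the Black's equation for the risk tolerance function. Preprint.
\item Kulldorff, M. (1993). Optimal control of favorable games with a time limit. \emph{SIAM Journal on Control and Optimization, 31}, 52--69.
\item Machina, M. J. (1982). ``Expected utility'' analysis without the independence axiom. \emph{Econometrica, 50}, 277--323.
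\item Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies, 23}, 165--180.
\item Wang, Y. (2025). Closed-loop strong equilibria for time-inconsistent control problems with higher-order moments. arXiv:2508.10181.
\item Wang, Y., Liu, J., Bensoussan, A., Yiu, K.-F. C., \& Wei, J. (2025). On stochastic control problems with higher-order moments. \emph{SIAM Journal on Control and Optimization, 63}, 1560--1589.
\end{list}

\end{document}
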